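\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\nn}{\mathfrak n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\cond}{cond}
\begin{document}

\begin{center}
{\LARGE\bf Rank consistency without adaptive weights for\\[3pt] nuclear norm regularized trace regression}
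\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} Nuclear norm regularized trace regression recovers the true rank only under an irrepresentable condition. The adaptive nuclear norm avoids this condition, but its weights come from a least squares fit, which is not determined in high dimension. We show that, for most coefficient matrices, weights computed from the design alone are enough. After the rows and columns of the design are standardized, the irrepresentability constant of a random low-rank matrix concentrates at a maximal correlation of the design. This correlation never exceeds one, and it is less than one whenever rank-one matrices are identifiable. We then prove that the regularized solution has exactly the true rank, with a tuning parameter selected without knowing the noise level. For Gaussian predictors with any covariance of bounded condition number, the required sample size is of order $r(p_1+p_2)$ and the required smallest singular value is of order $\sigma\sqrt{(p_1+p_2)/n}$, both up to logarithms. Neither depends on the condition number of the coefficient.

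\noindent\emph{MSC codes (2020):} 62J07, 62H12, 90C25, 60B20

\section{Introduction}

Least squares with a nuclear norm penalty is the standard convex method for regression on $p_1\times p_2$ matrix predictors, and its estimation error is well understood \cite{KLT,NW}. Whether the solution has the right rank is a more delicate question. Bach \cite{Bach} showed that, in fixed dimension, the answer depends on a matrix $\Lambda$ built from the design and the true singular vectors. The condition $\|\Lambda\|_2<1$ is sufficient for consistent estimation of both the coefficient and its rank, and $\|\Lambda\|_2\le1$ is necessary. Moderately correlated predictors can violate these conditions. Bach therefore replaced $\|B\|_*$ by $\|W_1BW_2\|_*$, with weights computed from the least squares solution. Shang, Kong and Ma \cite{SKM} proposed a BIC for tuning this adaptive estimator. Their theory also keeps the dimension fixed, although most of their experiments have $n<p_1p_2$, where the least squares solution is not unique.

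We review the related work in two groups. The first group fixes the coefficient. Lee et al.\ \cite{LST} and Vaiter et al.\ \cite{VPF} proved model consistency for general regularizers, with the irrepresentable condition as an assumption. McRae \cite{McRae} bounded the rank of the solution by a multiple of the true rank $r$ under a restricted isometry condition. Chen et al.\ \cite{CCFMY} showed that the solution is very nearly of rank $r$ in uniformly sampled matrix completion. Their sample size is quadratic in $r$, and their conditions worsen with the condition number of the coefficient. The second group uses random coefficients or special designs. Cand\`es and Plan \cite{CP09} studied the Lasso with a random support and a fixed design of small coherence. Cand\`es and Tao \cite{CT} bounded $\|\Lambda\|_2$ for uniformly sampled entries, in particular for random singular vectors. Bhojanapalli and Jain \cite{BJ} and Burnwal and Vidyasagar \cite{BV} treated deterministic sampling on graphs with a small second singular value. Salakhutdinov and Srebro \cite{SS} weighted the nuclear norm by the marginal sampling frequencies. None of these results gives the exact rank for a general design that is far from an isometry.

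In this paper, we keep the penalty $\|W_1BW_2\|_*$ but choose the weights so that the design has isotropic rows and columns. Let $p=p_1+p_2$, and let the singular vectors of the coefficient be uniformly distributed in the standardized coordinates. We obtain three results.
\begin{itemize}
\item The constant $\|\Lambda\|_2$ is close to an explicit number $\mu$ that depends only on the design (Theorem \ref{main}(i)). Always $\mu\le1$, and any restricted eigenvalue bound, however weak, keeps $\mu$ away from one (Proposition \ref{gap}).
\item The solution has rank exactly $r$ once the smallest singular value of the coefficient exceeds $\sigma\sqrt{p/n}$ by a polylogarithmic factor (Theorem \ref{main}(ii)). Thresholding an estimator on the basis of its Frobenius error would need $\sigma\sqrt{rp/n}$.
\item A rule based on the residual sum of squares selects a suitable tuning parameter when $\sigma$ is unknown (Theorem \ref{tune}).
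\end{itemize}
The design is deterministic, and $n$ may be as small as a multiple of $rp\log^8p$. The restriction to most coefficients cannot be dropped, as Section \ref{det} shows.

Several ingredients come from elsewhere. The weights are those of operator scaling \cite{Gurvits}, or equivalently of fitting a matrix normal model to the predictors \cite{Dut}. The number $\mu_1$ below is the maximal correlation of Beigi \cite{Beigi}, and it also governs the stability of operator scaling \cite{KLR}. As in \cite{CCFMY}, we construct a candidate in factored form and then verify convex optimality. Our continuation argument follows the pattern of local laws for random matrices \cite{EY}. The difficulty here is that the design has no independent parts that could be left out. We instead show that the candidate is a Lipschitz function of the singular vectors, and use a Gaussian comparison to turn this Frobenius bound into spectral norm bounds.

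Section 2 defines the weights and collects basic results. Section 3 proves the two theorems. Section 4 works out examples, and Section 5 concludes.

\emph{Notations}: We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, or the norm of a linear map between Euclidean spaces. The matrix $\sgn(M)$ is obtained from $M$ by setting its nonzero singular values to one. Put $p_{\min}=\min\{p_1,p_2\}\ge2$, $p_{\max}=\max\{p_1,p_2\}$, $\ell=\log p$ and $q=30\ell$. The ratio $p_{\max}/p_{\min}$ is assumed bounded, and the positive constants $c,C$ depend only on this bound. The letters $g,g',g''$ denote independent standard Gaussian arrays, of size $p\times r$ unless the context says otherwise. By Markov's inequality, a variable with $L_q$ norm at most $a$ exceeds $ea$ with probability at most $p^{-30}$.

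\section{Preliminaries}

\subsection{Model Analysis}

We observe $y_i=\langle X_i,B^*\rangle+\sigma\varepsilon_i$ for $i=1,\dots,n$, and let $\hat B(\lambda)$ solve
\begin{equation}\label{model}
\min_{B\in\R^{p_1\times p_2}}\ \frac1{2n}\sum_{i=1}^n\big(y_i-\langle X_i,B\rangle\big)^2+\lambda\|W_1BW_2\|_* .
\end{equation}

\begin{Definition}
Positive definite matrices $W_1,W_2$ are \emph{standardizing weights} if the matrices $Y_i=n^{-1/2}W_1^{-1}X_iW_2^{-1}$ satisfy
\begin{equation}\label{std}
\sum_iY_iY_i^\top=p_2I_{p_1},\qquad \sum_iY_i^\top Y_i=p_1I_{p_2}.
\end{equation}
\end{Definition}

This is a two-sided analogue of scaling the columns of a Lasso design. The usual way to compute such weights is to enforce the two equations alternately. Given the weights, put
\[
S(B)=\sum_i\langle Y_i,B\rangle Y_i,\qquad \Theta(B)=\sum_iY_iB^\top Y_i .
\]
Both maps are self-adjoint on $\R^{p_1\times p_2}$.

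\begin{Definition}
The \emph{degree} of the design is $\Delta=p_{\min}/\|S\|$. Its \emph{correlations} are $\mu_2=\|\Theta\|/p_{\min}$ and
\[
\mu_1=\max\Big\{(p_1p_2)^{-1/2}\sum_i\langle M_1,Y_iM_2Y_i^\top\rangle:\ M_j\in\R^{p_j\times p_j},\ \tr M_j=0,\ \|M_j\|_F=1\Big\}.
\]
Its \emph{gap} is $\eta=1-\max\{\mu_1,\mu_2\}$. Finally, $\mu=\max\{\mu_1,\ \mu_2\sqrt{p_{\min}/p_{\max}}\}\le1-\eta$.
\end{Definition}

Since $S$ has trace $p_1p_2$ and rank at most $n$, we have $\Delta\le\min\{p_{\min},n/p_{\max}\}$. The examples in Section 4 attain this order.

For $U\in\R^{p_1\times r}$ and $V\in\R^{p_2\times r}$ with orthonormal columns, let $P_T$ be the orthogonal projection onto $T=\{Ua^\top+bV^\top\}$. If $S$ is positive definite on $T$, define
\[
\Lambda(U,V)=S(\xi)-UV^\top,\quad\text{where }\xi\in T\text{ solves }P_TS(\xi)=UV^\top .
\]
For invertible $S$, this is the matrix $\Lambda$ of \cite{Bach} for the standardized design, up to sign and a choice of bases.

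\subsection{Basic Results}

\begin{Proposition}\label{gap}
Let $\phi=\min\{\langle B,S(B)\rangle:\operatorname{rank}B\le2,\ \|B\|_F=1\}$. Then $\eta\ge\phi/2$. In particular $\mu\le1$, and $\mu<1$ if the design distinguishes all matrices of rank at most one.
\end{Proposition}

\begin{proof}
Let $a\in\R^{p_1}$ and $b,b'\in\R^{p_2}$ be independent standard Gaussian vectors. Let $M_1,M_2$ attain $\mu_1$, and take $B=p_2^{-1/2}M_1ab^\top-p_1^{-1/2}ab^\top M_2$. By \eqref{std}, $\E\langle B,S(B)\rangle=2-2\mu_1$, while $\E\|B\|_F^2=2$. Hence $\mu_1\le1-\phi$.

After transposing if necessary, assume $p_2=p_{\min}$. For $\|M\|_F=1$, take $B=M(bb'^\top\pm b'b^\top)$. Then $\E\langle B,S(B)\rangle=2p_2\pm2\langle M,\Theta(M)\rangle$ and $\E\|B\|_F^2=2p_2\pm2$. Hence $\|\Theta\|\le p_2-\phi(p_2-1)$, and $\mu_2\le1-\phi/2$.
\end{proof}

\begin{Proposition}\label{exist}
Let $\hat\Sigma(B)=n^{-1}\sum_i\langle X_i,B\rangle X_i$. Suppose that $\kappa^{-1}\|B\|_F^2\le\langle B,\hat\Sigma(B)\rangle\le\|B\|_F^2$ whenever $\operatorname{rank}B\le2$. Then standardizing weights exist, and for all $B$
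\[
\kappa^{-2}\|B\|_F^2\le\|W_1^{-1}BW_2^{-1}\|_F^2\le\kappa^3\|B\|_F^2 .
\]
Consequently $\eta\ge\kappa^{-3}/2$ and $\Delta\ge\kappa^{-3}p_{\min}/\|\hat\Sigma\|$.
\end{Proposition}

\begin{proof}
For $M_1,M_2\succ0$, the function $h=n^{-1}\sum_i\tr(X_i^\top M_1X_iM_2)$ is at least $\kappa^{-1}\tr M_1\tr M_2$. So it has a minimizer subject to $\det M_1=\det M_2=1$. There $\sum_iX_iM_2X_i^\top\propto M_1^{-1}$ and $\sum_iX_i^\top M_1X_i\propto M_2^{-1}$. Rescale $M_1$ so that $h=p_1p_2$. Then $W_j=M_j^{-1/2}$ satisfies \eqref{std}.

The eigenvalues of $p_2W_1^2=n^{-1}\sum_iX_iW_2^{-2}X_i^\top$ lie in $[\kappa^{-1},1]\cdot\tr W_2^{-2}$. So $W_1^2$ has condition number at most $\kappa$, and so does $W_2^2$. Thus $\|W_1^{-1}BW_2^{-1}\|_F^2/\|B\|_F^2$ lies in some interval $[m,m\kappa^2]$. The average of $\langle B,S(B)\rangle$ over the matrix units is one, which forces $m\kappa^{-1}\le1\le m\kappa^2$. This proves the display. The bound on $\Delta$ is then immediate, and the bound on $\eta$ follows from Proposition \ref{gap}.
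\end{proof}

The next proposition lists the known results that we use.

\begin{Proposition}\label{tools}
Let $\nn$ be a seminorm and let $m\ge1$.
\begin{enumerate}
\item[i)] (Maurey--Pisier \cite{Pis86}.) Let $F$ be locally Lipschitz and integrable. Then $\|\nn(F(g)-\E F)\|_{L_m}\le\frac\pi2\|\nn(DF(g)[g'])\|_{L_m}$. The proof integrates along the arc $g\sin\theta+g'\cos\theta$, so $F$ may be singular on a closed set that this arc almost surely avoids.
\item[ii)] (Jensen's inequality.) For a linear map $\cM$, $\|\nn(\cM g')\|_{L_m}\le\|\cM\|\,\|\nn(g)\|_{L_m}$.
\item[iii)] (Noncommutative Khintchine inequality and its iterate \cite[Section 9.8]{Pis03}; see also \cite{BLNV}.) Suppose that all dimensions and index ranges are at most $p^3$. Then $\|\sum_jg_jF_j\|_2$ has $L_q$ norm at most $C\sqrt\ell\,(\|\sum F_jF_j^\top\|_2+\|\sum F_j^\top F_j\|_2)^{1/2}$. Also $\|\sum_{j,k}g_jg'_kF_{jk}\|_2$ has $L_q$ norm at most
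\[
C\ell\max\Big\{\big\|\textstyle\sum F_{jk}F_{jk}^\top\big\|_2^{1/2},\ \big\|\sum F_{jk}^\top F_{jk}\big\|_2^{1/2},\ \big\|(F_{jk})_{j,k}\big\|_2,\ \big\|(F_{kj})_{j,k}\big\|_2\Big\},
\]
where the last two terms are norms of block matrices.
\item[iv)] (Kirszbraun \cite[2.10.43]{Fed}.) A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.
\end{enumerate}
\end{Proposition}

Let $U,V$ be independent and uniformly distributed with $r$ orthonormal columns, and let $\varepsilon\sim N(0,I_n)$ be independent of them. Put
\[
u=\begin{pmatrix}\sqrt{p_1}\,U\\ \sqrt{p_2}\,V\end{pmatrix}\in\R^{p\times r},\qquad\omega=(u,\varepsilon).
\]
The entries of $u$ are centered and uncorrelated, with variance one. Distances between values of $\omega$ are Euclidean. The derivative of a function of $\omega$ is extended by zero on normal directions.

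\begin{Proposition}\label{compare}
Assume $r,q\le p_{\min}/4$ and $m\in\{2,q\}$. Let $f_j(\omega)\in\R^{p\times r}$ be centered and $L_j$-Lipschitz, let $\beta$ be bilinear, and let $F$ be a polynomial in Lipschitz functions of $\omega$. For every seminorm $\nn$,
\begin{align}
\|\nn(F-\E F)\|_{L_m}&\le C\|\nn(DF(\omega)[g])\|_{L_m},\label{mp}\\
\|\nn(f_1)\|_{L_m}&\le CL_1\|\nn(g)\|_{L_m},\label{lin}\\
\|\nn(\beta(f_1,f_2)-\E\beta(f_1,f_2))\|_{L_m}&\le CL_1L_2\|\nn(\beta(g,g'))\|_{L_m}.\label{bil}
\end{align}
The same bounds hold when $u$ is replaced by a standard Gaussian matrix.
\end{Proposition}

\begin{proof}
Write $U=\sgn(G)$ with $G$ standard Gaussian. The map $G\mapsto\sqrt{p_1}U$ is smooth outside an algebraic set of codimension at least two. Its derivative has norm at most $\sqrt{p_1}/\sigma_r(G)$. This bound is independent of $U$, and it exceeds $Ca$ with probability at most $a^{-(p_1-r)}$ for $a\ge1$ \cite[Proposition 10.4]{HMT}. So its $L_q$ norm is at most $C$. The same holds for $V$. Proposition \ref{tools} i), followed by ii) conditionally on the Gaussian variables that generate $\omega$, gives \eqref{mp}. Another conditional use of ii) gives \eqref{lin}.

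The derivative of $\beta(f_1,f_2)$ is $\beta(Df_1[g],f_2)+\beta(f_1,Df_2[g])$. Conditionally on $\omega$, part ii) replaces the first term by $L_1\beta(g,f_2)$. Conditionally on $g$, \eqref{lin} then replaces $f_2$ by $CL_2g'$. The second term is treated in the same way.
\end{proof}

The last basic result is uniform in the singular values. Its logarithmic factor goes back to Davies \cite{Davies}.

\begin{Proposition}\label{polar}
Let $D\succ0$ be an $r\times r$ diagonal matrix. For symmetric $G_1,G_2$ with $\|G_j-I\|_2\le1/2$, put $O=\sgn(G_1DG_2)$. Then $O$ is a $C$-Lipschitz function of $(G_1,G_2)$ in Frobenius norm, and $\|O-I\|_2\le C\log(2r)\max_j\|G_j-I\|_2$.
\end{Proposition}

\begin{proof}
For $M=G_1DG_2$ we have $dM=\alpha M+M\beta$, where $\alpha=dG_1\,G_1^{-1}$ and $\beta=G_2^{-1}dG_2$. Work in singular bases of $M$, with singular values $m_j=e^{t_j}$. Then $dO_{jk}=(dM_{jk}-dM_{kj})/(m_j+m_k)$. Thus $dO$ is a signed sum of entrywise products of $\alpha,\beta,\alpha^\top,\beta^\top$ with the following matrix or its transpose:
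\[
\frac{m_j}{m_j+m_k}=\frac12+\int_0^\infty\frac{\sin(s(t_j-t_k))}{\sinh\pi s}\,ds .
\]
Its entries lie in $[0,1]$, which gives the Frobenius bound.

For the spectral norm, sort the $t_j$ and shorten to $r$ every consecutive gap that is longer than $r$. Each entry changes by at most $e^{-r}$, so the multiplier norm changes by at most one. We may therefore assume $0\le t_j\le r^2$. By the subtraction formula for the sine, the numerator of the integrand has multiplier norm at most $2\min\{1,sr^2\}$. The integral thus has multiplier norm at most $C\log(2r)$. Now integrate $dO$ along the segment from $(I,I)$.
\end{proof}

\section{Rank Consistency}

Put $\delta_0=c_0\eta^4/\log^2p$, where $c_0$ is a sufficiently small constant. No constant $c$ or $C$ in this section depends on $c_0$. We use the following conditions, for some $0<\delta\le\delta_0$.
\begin{itemize}
\item (C1) The design is deterministic and $W_1,W_2$ are standardizing weights. Moreover $\eta>0$ and $\Delta\ge r\delta^{-4}$.
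\item (C2) $W_1B^*W_2=P_1UDV^\top P_2^\top$, where $U,V$ are independent and uniformly distributed. The matrices $D=\Diag(d_1,\dots,d_r)$, $P_1$ and $P_2$ are deterministic, with $d_1\ge\dots\ge d_r>0$ and $\|P_j-I\|_2\le\delta$.
\item (C3) $\varepsilon\sim N(0,I_n)$ is independent of $(U,V)$, and $\sigma>0$.
\end{itemize}

\begin{Remark}
For $\delta=\delta_0$, condition (C1) asks that $\Delta$ be at least a multiple of $r\eta^{-16}\log^8p$. It does not ask that the correlations be small. The main case of (C2) is $P_j=I$. The extra freedom allows for estimated weights in Section \ref{gauss}. The ratio $d_1/d_r$ is unrestricted.
\end{Remark}

We write $\delta_1=\delta\ell/\eta^2$ and $\delta_2=\delta\ell^2/\eta^3$, so that $\delta_2\le c_0\eta$. Since $\Delta\le p$, condition (C1) gives $\delta\ge p^{-1/4}$ and $\eta\ge p^{-1/16}$. It also makes $p$ as large as we wish when $c_0$ is small. In particular, Proposition \ref{compare} applies.

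\begin{Theorem}\label{main}
Assume (C1)--(C3).
\begin{enumerate}
\item[(i)] With probability at least $1-p^{-20}$, the map $S$ is positive definite on $T$ and
\[
\big|\,\|\Lambda(U,V)\|_2-\mu\,\big|\le C\delta_2\le\eta/2 .
\]
\item[(ii)] Fix $\lambda$ with $\delta^{-1}\sigma\sqrt{p\log p/n}\le\lambda\le\delta d_r$. With probability at least $1-p^{-20}$, problem \eqref{model} has a unique solution, $\operatorname{rank}\hat B(\lambda)=r$, and
\[
\big\|W_1(\hat B(\lambda)-B^*)W_2+\lambda UV^\top\big\|_2\le C\delta_2\lambda,\qquad\frac1n\sum_i\langle X_i,\hat B(\lambda)-B^*\rangle^2\le8r\lambda^2 .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
We reduce both claims to one equation, which is solved in the lemmas that follow.

\emph{(a) Symmetric notation.} For $M\in\R^{p_1\times p_2}$ let $\overline M=\left(\begin{smallmatrix}0&M\\M^\top&0\end{smallmatrix}\right)$. Put $H_i=(p_1p_2)^{-1/4}\,\overline{Y_i}$, $J=\Diag(I_{p_1},-I_{p_2})$ and $\rho=\sqrt{p_2/p_1}$. On $\R^{p\times p}$ define
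\[
\cS(M)=\sum_i\langle H_i,M\rangle H_i,\qquad\Psi(M)=\sum_iH_iMH_i,\qquad R=\Psi(I)=\Diag(\rho I_{p_1},\rho^{-1}I_{p_2}).
\]
For $x\in\R^{p\times r}$, let $x_+,x_-$ be its upper and lower blocks and let $x_s$ be its $s$th column. Define
\[
[x,y]=(p_1p_2)^{-1/2}(x_+y_-^\top+y_+x_-^\top),\qquad\cA_xy=\big(\langle H_i,xy^\top\rangle\big)_{i\le n}.
\]
Direct computation gives $[u,u]=2UV^\top$, $\overline{UV^\top}u=Ru$, and
\begin{equation}\label{ident}
\cS(xy^\top)=\overline{S([x,y])},\qquad\cS(xy^\top)w=\cA_w^*\cA_yx=\cA_w^*\cA_xy .
\end{equation}
Let $k_y(\Gamma)$ have blocks $y_+\Gamma$ and $-y_-\Gamma^\top$, and put $\cK_y=\{k_y(\Gamma):\Gamma\in\R^{r\times r}\}$. Then $\overline My\perp\cK_y$ for every $M$. If $y_\pm$ have rank $r$, then $\cK_y$ is the kernel of $[\,\cdot\,,y]$. The orthogonal projection onto $\cK_u^\perp$ is
\begin{equation}\label{proj}
\pi_uy=y-p^{-1}k_u(u_+^\top y_+-y_-^\top u_-).
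\end{equation}
Put $\cN_u=\cA_u^*\cA_u+I-\pi_u$. This map preserves $\cK_u$ and $\cK_u^\perp$.

\emph{(b) The equation.} Let $P=\Diag(P_1,P_2)$. Fix a diagonal matrix $E$ with $\|E\|_2\le\delta$, and a number $0\le\nu\le\delta/\sqrt\ell$. Define $N$ by $\overline N=\nu\sum_i\varepsilon_iH_i$. For an unknown $z\in\R^{p\times r}$ put
\begin{gather*}
x=\tfrac12u+z,\qquad v=(P-I)u-xE,\qquad v_*=(P-I)u-\tfrac12xE,\qquad\hat u=u+v,\\
Q=S([x,u+v_*])+N,\qquad\hat e=\sgn(\hat u_+D\hat u_-^\top),\qquad F_0=\tfrac12\cS(uu^\top)u-Ru .
\end{gather*}
Then $\overline{Q-\hat e}\;\hat u=\cS(zu^\top)u+F_0+\varphi(z)$, where
\begin{equation}\label{phi}
\varphi(z)=\cS(xu^\top)v+\cS(xv_*^\top)\hat u+\overline N\hat u-\big(\overline{\hat e}\,\hat u-Ru\big).
\end{equation}
For $t\in[0,1]$ consider the equation
\begin{equation}\label{eq}
\cN_uz+t\big(F_0+\pi_u\varphi(z)\big)=0 .
\end{equation}
Since $F_0\in\cK_u^\perp$, every solution lies in $\cK_u^\perp$. We call $z$ \emph{admissible} if
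\[
\mathfrak s(z):=\|\cA_z\|+p^{-1/2}\|z\|_2+\|\cS(zu^\top)\|_2\le1\quad\text{and}\quad\|\cS(xv_*^\top)\|_2\le\delta_1 .
\]
Lemma \ref{solve} gives an event of probability at least $1-p^{-20}$ on which the bounds of Lemma \ref{good} hold, and on which \eqref{eq} with $t=1$ has an admissible solution with $\mathfrak s(z)\le C\delta_2$. We work on this event.

\emph{(c) Conclusion.} By Lemma \ref{lip}, $\|v\|_2\le C\delta\sqrt p$. Hence $\langle k_u(\Gamma),k_{\hat u}(\Gamma)\rangle>0$ for $\Gamma\ne0$, and so $\cK_u\cap\cK_{\hat u}^\perp=\cK_u^\perp\cap\cK_{\hat u}=\{0\}$. Equation \eqref{eq} says that $\overline{Q-\hat e}\;\hat u\in\cK_u$. This matrix also lies in $\cK_{\hat u}^\perp$, so it vanishes. Moreover $\|Q-S(UV^\top)\|_2\le C\delta_2$, and $\|\hat e-UV^\top\|_2\le C\delta\ell$ by Lemma \ref{lip}. With Lemma \ref{good} we obtain
\begin{equation}\label{kkt}
(Q-\hat e)\hat u_-=0,\qquad(Q-\hat e)^\top\hat u_+=0,\qquad\big|\,\|Q-\hat e\|_2-\mu\,\big|\le C\delta_2\le\eta/2 .
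\end{equation}

For (i), take $P=I$, $E=0$ and $\nu=0$. The map $[\,\cdot\,,u]$ sends $\cK_u^\perp$ onto $T$, so $\cN_u\succ0$ shows that $S$ is positive definite on $T$. Here $\hat u=u$ and $\hat e=UV^\top$. Thus \eqref{kkt} shows that $Q-\hat e=\Lambda(U,V)$, and gives the bound.

For (ii), take $E=\lambda D^{-1}$ and $\nu=(p_1p_2)^{1/4}\sigma/(\lambda\sqrt n)$. Consider the rank-$r$ matrix
\[
\tilde B=\tfrac12[\hat uD,\hat u]=W_1B^*W_2-\lambda\xi,\qquad\xi=[x,u+v_*].
\]
In the variable $W_1BW_2$, the gradient of the loss in \eqref{model} at $\tilde B$ is $-\lambda Q$. Since $\|Q-\hat e\|_2<1$, relation \eqref{kkt} shows that $Q\in\partial\|\tilde B\|_*$. So $\tilde B$ is a minimizer.

Any other minimizer has the same fitted values, hence the same $Q$. Its column and row spaces therefore lie in those of $\tilde B$. It differs from $\tilde B$ by $[y,\hat u]$ for some $y\in\cK_u^\perp$ with $\cA_{\hat u}y=0$. But $\|\cA_{\hat u}y\|\ge(c\sqrt\eta-C\delta)\|y\|_F$ by Lemmas \ref{good} and \ref{lip}, so $y=0$.

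Finally, $\xi-UV^\top=[z,u]+[x,v_*]$ has spectral norm at most $C\delta_2$. Since $\xi$ has rank at most $2r$, we get $\langle\xi,S(\xi)\rangle\le\|\xi\|_*\|Q-N\|_2\le8r$.
\end{proof}

It remains to solve \eqref{eq}. We first separate the large eigenvalues of $\Psi$. This map is self-adjoint and commutes with transposition. So it has an orthonormal eigenbasis $(A_k)$ with $A_k^\top=\pm A_k$, and we denote the eigenvalues by $\theta_k$. Comparing coefficients gives $\cS(M)=\sum_k\theta_kA_kMA_k^\top$. In blocks,
\begin{equation}\label{blocks}
\Psi(M)=\frac1{\sqrt{p_1p_2}}\sum_i\begin{pmatrix}Y_iM_{22}Y_i^\top&Y_iM_{21}Y_i\\Y_i^\top M_{12}Y_i^\top&Y_i^\top M_{11}Y_i\end{pmatrix}.
\end{equation}
Thus $\Psi$ has eigenvalues $\pm1$ on $\cE_0=\operatorname{span}\{I,J\}$, and has norm $\mu$ on $\cE_0^\perp$.

Let $\cE$ be the span of the $A_k$ with $|\theta_k|>\delta$, and let $\Pi$ be the orthogonal projection onto $\cE$. From now on, $k$ and $l$ range only over these indices. Define
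\begin{gather*}
\cB(M)=\sum_k\theta_kA_kMA_k^\top,\qquad\cR(M)=\cS(M)-\cB(M)-\cB(M^\top),\\
\cL(x)=(A_kx)_k\ \text{(a block row)},\qquad\Omega=\sum_kA_kA_k^\top=\sum_kA_k^\top A_k .
\end{gather*}
It follows that
\begin{equation}\label{split}
\|\cS(xy^\top)\|_2\le2\|\cL(x)\|_2\|\cL(y)\|_2+\|\cR(xy^\top)\|_2 .
\end{equation}
Since $JH_i=-H_iJ$, multiplying an eigenvector by $J$ on either side reverses the sign of its eigenvalue. Therefore $\Pi$ commutes with multiplication by $J$ and by $R^{1/2}$, and $\cB(JMJ)=-\cB(M)$. In particular, $\cS$, $\cB$ and $\cR$ vanish on block diagonal matrices.

\begin{Lemma}\label{chaos}
Each of the following has $L_q$ norm at most $C\delta\ell$:
\[
\|\cR(gg'^\top)\|_2,\qquad\|x\mapsto\cB(xg^\top)g'\|,\qquad\|x\mapsto\cR(xg^\top)g'\|,\qquad\|\cL(g')^\top\cL(g)\|_2 .
\]
\end{Lemma}

\begin{proof}
Let $\cM=(\cM_{i_1i_2i_3i_4})$ be a four-way array. Write $|\cM|_{1j}$ for its spectral norm as a matrix with rows indexed by $(i_1,i_j)$. Write $|\cM|_1$ for the largest spectral norm obtained when the rows are indexed by a single one of the four indices. Proposition \ref{tools} iii) gives the following bounds for the $L_q$ norm of the spectral norm:
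\begin{align}
\Big(\sum_{i_3,i_4,s}\cM_{i_1i_2i_3i_4}g_{i_3s}g'_{i_4s}\Big)_{i_1,\,i_2}&:\quad C\ell\big(\sqrt r\,|\cM|_1+|\cM|_{13}+|\cM|_{14}\big),\label{typeI}\\
\Big(\sum_{i_2,i_4}\cM_{i_1i_2i_3i_4}g'_{i_2s}g_{i_4s'}\Big)_{(i_1,s),\,(i_3,s')}&:\quad C\ell\big(\sqrt r\,|\cM|_1+r|\cM|_{12}+|\cM|_{14}\big).\label{typeII}
\end{align}
We identify a map on $\R^{p\times p}$ with the array that has output indices $(i_1,i_2)$ and input indices $(i_3,i_4)$.

We have $|\cS|_{12}=\|\cS\|\le2/\Delta$, and this is also the norm of the Gram matrix of the $H_i$. Hence $|\cS|_1^2=\|\sum_{i,j}\langle H_i,H_j\rangle H_iH_j\|_2\le C/\Delta$. The matrix in this expression dominates $\sum_k\theta_k^2A_kA_k^\top$. By (C1),
\[
\sqrt r\,(|\cS|_1+|\cB|_1)\le C\delta^2,\qquad\|\Omega\|_2\le C/(\Delta\delta^2)\le C\delta^2/r .
\]
The Cauchy--Schwarz inequality gives $|\cB|_{12},|\cB|_{14}\le\|\Omega\|_2$, and $|\cS-\cB|_{13}\le\delta$ by construction. Exchanging $i_3$ and $i_4$ fixes $\cS$, turns $\cB$ into $M\mapsto\cB(M^\top)$, and swaps $|\cdot|_{13}$ with $|\cdot|_{14}$. So $|\cR|_{13},|\cR|_{14}\le C\delta$. The first three bounds now follow from \eqref{typeI} and \eqref{typeII}.

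For the fourth, use \eqref{typeII} with $\cM_{k\,i_2\,l\,i_4}=(A_k^\top A_l)_{i_2i_4}$. Singling out one index gives the Gram matrix $(\langle A_k,\Omega A_l\rangle)_{k,l}$ or $\sum_kA_k^\top\Omega A_k$, so $|\cM|_1\le\|\Omega\|_2^{1/2}$. Also $|\cM|_{12}=\|\Omega\|_2$. Finally, $|\cM|_{14}\le\|\Omega\|_2$, because for all vectors $a_k,b_l$,
\[
\sum_{k,l}\langle A_kb_l,A_la_k\rangle\le\|\Omega\|_2\Big(\sum_k\|a_k\|^2\sum_l\|b_l\|^2\Big)^{1/2}.\qedhere
\]
\end{proof}

The law of $\omega$ is invariant under $(u,\varepsilon)\mapsto(Ju,-\varepsilon)$ and under sign changes of the columns of $u$. We call $f(\omega)\in\R^{p\times r}$ \emph{equivariant} if it transforms like $u$ under these maps. If $f,f'$ are equivariant, then $\E f=0$, $\E f_sf_{s'}'^\top=0$ for $s\ne s'$, and $\E f_sf_s'^\top$ is block diagonal. Transforming $\omega$ and $z$ together preserves \eqref{eq} and admissibility.

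\begin{Lemma}\label{good}
The variables $\|\cL(g)\|_2$, $\|\cA_g\|$ and $\|\cS(gg'^\top)\|_2$ have $L_q$ norm at most $C$. Let $\cG$ be the event that
\begin{gather*}
\|\cL(u)\|_2\le2,\qquad\|\cA_u\|\le C,\qquad\cN_u\succeq c\eta I,\qquad\|\cA_{(P-I)u}\|+\|N\|_2\le C\delta,\\
\big|\,\|S(UV^\top)-UV^\top\|_2-\mu\,\big|\le C\delta\ell .
\end{gather*}
Then $\cG$ is invariant under the maps above and has probability at least $1-5p^{-30}$.
\end{Lemma}

\begin{proof}
Each condition in $\cG$ is invariant. For fixed $x$ we have $\E\,\cS(xu^\top)u=Rx$ and $\E\,\cB(ux^\top)u=\sum_k\theta_kA_k^2x$, where $\|\sum_k\theta_kA_k^2\|_2\le\|\Omega\|_2$. Also $\E\,\cL(u)^\top\cL(u)=I$ and $\E\,\cR(uu^\top)=0$. By \eqref{bil} and Lemma \ref{chaos}, the quantities
\begin{equation}\label{three}
\|\cL(u)^\top\cL(u)-I\|_2,\qquad\|\cR(uu^\top)\|_2,\qquad\|x\mapsto(\cB+\cR)(xu^\top)u-Rx\|
\end{equation}
have $L_q$ norm at most $C\delta\ell$. The same is true with $g$ in place of $u$. With $Z_{ss'}=\Pi(x_su_{s'}^\top)$ we have the identities
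\begin{gather}
\|\cA_ux\|^2=\langle x,(\cB+\cR)(xu^\top)u\rangle+\sum_{s,s'}\langle Z_{ss'},\Psi(Z_{s's}^\top)\rangle,\label{hess}\\
\sum_{s,s'}\|R^{1/2}Z_{ss'}\|_F^2=\|\cL(u)^\top R^{1/2}x\|_F^2 .\label{frame}
\end{gather}
These identities also hold for $g$. Together with \eqref{split}, they prove the first assertion. The bounds on $\cA_{(P-I)u}$ and $N$ then follow from \eqref{lin} and Proposition \ref{tools} iii), each outside probability $p^{-30}$.

Suppose now that the quantities in \eqref{three} are at most $C\delta\ell$. The bounds on $\cL(u)$ and $\cA_u$ follow at once. To bound $\cN_u$, let $x\in\cK_u^\perp$, so that $u_+^\top x_+=x_-^\top u_-$. Split each $Z_{ss'}$ along $\cE_0\oplus\cE_0^\perp$. The $\cE_0$ parts contribute
\[
2(p_1p_2)^{-1/2}\tr(x_+^\top u_+x_-^\top u_-)=2(p_1p_2)^{-1/2}\|u_+^\top x_+\|_F^2\ge0
\]
to \eqref{hess}. For $Z,Z'\in\cE_0^\perp$ with blocks $Z^{jk},Z'^{jk}$, formula \eqref{blocks} gives
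\begin{align*}
|\langle Z,\Psi(Z'^\top)\rangle|&\le\mu_1\big(\|Z^{11}\|_F\|Z'^{22}\|_F+\|Z^{22}\|_F\|Z'^{11}\|_F\big)\\
&\quad+\mu_2\min\{\rho,\rho^{-1}\}\big(\|Z^{12}\|_F\|Z'^{12}\|_F+\|Z^{21}\|_F\|Z'^{21}\|_F\big)\\
&\le(1-\eta)\|R^{1/2}Z\|_F\|R^{1/2}Z'\|_F .
\end{align*}
By \eqref{hess} and \eqref{frame}, $\|\cA_ux\|^2\ge(\eta-C\delta\ell)\langle x,Rx\rangle$. Hence $\cN_u\succeq c\eta I$.

The two terms of $\cB(uu^\top)$ that come from $\cE_0$ add up to $\overline{UV^\top}$. Let $\theta^\circ$ be the vector $(\theta_k)$ with these two entries set to zero. Then
\[
\overline{S(UV^\top)-UV^\top}=\cL(u)\big(\Diag(\theta^\circ)\otimes I_r\big)\cL(u)^\top+\tfrac12\cR(uu^\top).
\]
Since $\max_k|\theta^\circ_k|\in[\mu-\delta,\mu]$, the last bound follows from \eqref{three}.
\end{proof}

For a random $F\in\R^{p\times r}$, write $F\lhd\alpha$ if $\|\nn(F)\|_{L_m}\le\alpha\|\nn(g)\|_{L_m}$ for every seminorm $\nn$ and $m\in\{2,q\}$. Such bounds add, and a deterministic linear map multiplies $\alpha$ by at most its norm. Taking $\nn(F)=|a^\top F_s|$ and using the Cauchy--Schwarz inequality, we see that
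\begin{equation}\label{first}
F\lhd\alpha\quad\Longrightarrow\quad\|\E F_su_s^\top\|_2\le\alpha\ \text{ for every }s .
\end{equation}
The next lemma is the central step. It replaces the random map $\cA_u^*\cA_u$ by a deterministic expression, even when its argument depends on $u$.

\begin{Lemma}\label{wick}
Let $f$ be equivariant and $L$-Lipschitz. Put $M_s=\E f_su_s^\top$, and let $\cM y$ have columns $\Psi(M_s^\top)y_s$. Then
\[
F:=\cS(fu^\top)u-Rf-\cM u\ \lhd\ CL\delta\ell .
\]
In particular, $F_0\lhd C\delta\ell$.
\end{Lemma}

\begin{proof}
The function $F$ is equivariant, hence centered. Its derivative in a Gaussian direction is
\[
\big\{\cS(yu^\top)u-Ry\big\}+\big\{\cS(fw^\top)u-\cM w\big\}+\cS(fu^\top)w,
\]
where $y$ and $w$ are the derivatives of $f$ and $u$ in that direction. We apply \eqref{mp} and bound the three terms separately. Conditionally on $\omega$, Proposition \ref{tools} ii) replaces $y$ by $Lg$ and $w$ by $g$. Conditionally on $g$, each term is then a bilinear function of $(u,u)$ or $(f,u)$ minus its mean. For the third term, this holds because $\cS(\sum_sM_s)=0$. So \eqref{bil} gives
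\[
\|\nn(F)\|_{L_m}\le CL\,\|\nn(\cS(gg'^\top)g'')\|_{L_m}.
\]
Now $\cS(gg'^\top)g''=(\cB+\cR)(gg'^\top)g''+\cB(g'g^\top)g''$. Regard the first summand as a linear function of $g$, and the second as a linear function of $g'$. By Lemma \ref{chaos}, the norms of these two random maps are at most $C\delta\ell$ in $L_q$. Proposition \ref{tools} ii) gives the bound on $F$. For $f=u/2$ we have $M_s=I/2$ and $F=F_0$.
\end{proof}

\begin{Lemma}\label{lip}
Let $z$ be admissible at $\omega\in\cG$. Then $\|\cA_v\|+p^{-1/2}\|v\|_2\le C\delta$, the same bound holds for $v_*$, and $\|\hat e-UV^\top\|_2\le C\delta\ell$. If $z'$ is admissible at $\omega'\in\cG$, then
\begin{equation}\label{philip}
\|\varphi\|_2\le C\delta_1\sqrt p,\qquad\|\pi_u\varphi-\pi_{u'}\varphi'\|_F\le C\delta\|z-z'\|_F+C\delta_1\|\omega-\omega'\|,
\end{equation}
where primes refer to $(z',\omega')$. If both solve \eqref{eq} with the same $t$, then $\|z-z'\|_F\le C\eta^{-1}\|\omega-\omega'\|$.
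\end{Lemma}

\begin{proof}
The bounds on $v$ and $v_*$ follow from $\cA_{xE}y=\cA_x(yE)$ and the definition of $\cG$. We also have $\|\cA_x\|+\|\cA_{\hat u}\|+\|\cS(xu^\top)\|_2\le C$. Put $h=\|z-z'\|_F+\|\omega-\omega'\|$. Then $v$ and $v_*$ change by at most $C\delta h$ in Frobenius norm. Telescoping and \eqref{ident} give, for any arguments,
\begin{equation}\label{tele}
\begin{split}
\|\cS(xy^\top)w-\cS(x'y'^\top)w'\|_F\le{}&\|\cA_w\|\big(\|\cA_y\|\|x-x'\|_F+\|\cA_{x'}\|\|y-y'\|_F\big)\\
&+\|\cS(x'y'^\top)\|_2\|w-w'\|_F .
\end{split}
\end{equation}
So the first term of \eqref{phi} changes by at most $C\delta h$, and the second by at most $C\delta h+C\delta_1\|u-u'\|_F$. The third changes by $\nu\cA_{\hat u}^*(\varepsilon-\varepsilon')+\overline{N'}(\hat u-\hat u')$, which has norm at most $C\delta h$.

For the fourth term, put $G_1=(\hat u_+^\top\hat u_+/p_1)^{1/2}$, $G_2=(\hat u_-^\top\hat u_-/p_2)^{1/2}$ and $O=\sgn(G_1DG_2)$. Then
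\[
\hat e=(p_1p_2)^{-1/2}\hat u_+G_1^{-1}OG_2^{-1}\hat u_-^\top,\qquad\hat e\hat u_--\rho u_+=\rho\,\{v_+K+u_+(K-I)\},
\]
where $K=G_1^{-1}OG_2$. Since $G_1^2-I=(u_+^\top v_++v_+^\top u_++v_+^\top v_+)/p_1$, we have $\|G_1-I\|_2\le C\delta$ and $\|G_1-G_1'\|_F\le C\delta h/\sqrt p$. The same holds for $G_2$. Proposition \ref{polar} now gives the bound on $\hat e$, together with
\[
\|K-I\|_2\le C\delta\ell,\qquad\|K-K'\|_F\le C\delta h/\sqrt p .
\]
The lower block is symmetric. So the fourth term changes by at most $C\delta h+C\delta\ell\|u-u'\|_F$.

All four terms have spectral norm at most $C\delta_1\sqrt p$. By \eqref{proj},
\[
\|(\pi_u-\pi_{u'})y\|_F\le Cp^{-1/2}\|y\|_2\|u-u'\|_F .
\]
This proves \eqref{philip}. The same inequality and \eqref{tele} bound $\|(\cN_u-\cN_{u'})z'\|_F$ and $\|F_0-F_0'\|_F$ by $C\|u-u'\|_F$. Subtracting the two equations \eqref{eq} therefore gives
\[
c\eta\|z-z'\|_F\le C\|\omega-\omega'\|+C\delta\|z-z'\|_F,
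\]
and the last term can be absorbed.
\end{proof}

\begin{Lemma}\label{solve}
With probability at least $1-p^{-20}$, we have $\omega\in\cG$, and \eqref{eq} with $t=1$ has an admissible solution with $\mathfrak s(z)\le C\delta_2$.
\end{Lemma}

\begin{proof}
Let $\cG_t$ be the closed invariant set of those $\omega\in\cG$ at which \eqref{eq} has an admissible solution. By Lemma \ref{lip}, this solution is unique, equivariant and $L$-Lipschitz on $\cG_t$, where $L=C/\eta$. Along the solution, $\pi_u\varphi$ is $C\delta_1$-Lipschitz. Extend both maps by Kirszbraun's theorem, and average the extensions over the finite symmetry group. This gives equivariant maps $f$ and $\bar\varphi$ with the same Lipschitz constants, which equal $z$ and $\pi_u\varphi$ on $\cG_t$.

\emph{(a) Improving the bounds.} Suppose that $\cG_t$ has probability at least $1-p^{-20}$. We claim that on $\cG_t$, outside an event of probability $3p^{-30}$,
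\begin{equation}\label{better}
\mathfrak s(z)\le C\delta_2\le1/2,\qquad\|\cS(xv_*^\top)\|_2\le\delta_1/2 .
\end{equation}
Take $M_s$, $\cM$ and $F$ from Lemma \ref{wick}, and put $F_1=-R^{-1}(F+tF_0+t\bar\varphi)$. By that lemma and \eqref{lin}, $F_1\lhd C\delta_1$. On $\cG_t$, equation \eqref{eq} gives
\begin{equation}\label{self}
f+R^{-1}\cM u=F_1,\qquad u_+^\top f_+=f_-^\top u_- .
\end{equation}
Multiply the $s$th column of the first identity by $u_s^\top$, take the $s$th diagonal entry of the second, and take expectations. The Frobenius norms of $f$, $\cM u$ and $F_1$ are at most $p^2$ in $L_2$, and $\|u_s\|=\sqrt p$. So the complement of $\cG_t$ contributes at most $p^{-5}$. Write $M_s=\Diag(M_+,M_-)$ and $\Phi(M)=R^{-1}\Psi(M^\top)$. By \eqref{first},
\begin{equation}\label{mean}
\|M_s+\Phi(M_s)\|_2\le C\delta_1,\qquad|\tr M_+-\tr M_-|\le p^{-5}.
\end{equation}

The blocks of $\Phi(M_s)$ are $p_2^{-1}\sum_iY_iM_-^\top Y_i^\top$ and $p_1^{-1}\sum_iY_i^\top M_+^\top Y_i$. By \eqref{std}, $\Phi$ swaps the normalized traces of the two blocks. So \eqref{mean} bounds both normalized traces by $C\delta_1$.

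Again by \eqref{std}, $\Phi$ does not increase the spectral norm of a block diagonal matrix. When both blocks are traceless, it contracts the norm $(\|M_+\|_F^2/p_1+\|M_-\|_F^2/p_2)^{1/2}$ by the factor $\mu_1\le1-\eta$. Inverting $I+\Phi$ on the traceless part by its Neumann series, we obtain
\[
\|M_s\|_2\le C\delta_1\sum_{j\ge0}\min\big\{1,\sqrt{2p}\,(1-\eta)^j\big\}\le C\delta_1\ell/\eta=C\delta_2 .
\]
Hence $\|\cM\|\le C\delta_2$. By \eqref{self}, $z$ agrees on $\cG_t$ with $F_1-R^{-1}\cM u$, and this matrix is $\lhd\,C\delta_2$.

Apply this bound to the seminorm $\|\cA_z\|+p^{-1/2}\|z\|_2+\|\cL(z)\|_2$. By Lemma \ref{good}, its value at $g$ has $L_q$ norm at most $C$. Next, $\cR(fu^\top)$ is centered by equivariance. By \eqref{bil} and Lemma \ref{chaos}, its spectral norm is at most $CL\delta\ell$ in $L_q$. Markov's inequality and \eqref{split} give the first part of \eqref{better}.

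When $z$ is replaced by $f$, the maps $x$ and $v_*$ are equivariant, with Lipschitz constants $CL$ and $CL\delta$. So $\cS(xv_*^\top)$ is centered. By \eqref{bil} and Lemma \ref{good}, its spectral norm is at most $CL^2\delta\le C\delta_1/\ell$ in $L_q$. Since $p$ is large, this gives the second part.

\emph{(b) Advancing $t$.} Suppose that \eqref{better} holds at $\omega\in\cG_t$. For all $y,w$ we have
\[
\|\cA_y\|\le\|\cS\|^{1/2}\|y\|_F,\qquad\|\cS(yw^\top)\|_2\le\|\cS\|^{1/2}\|\cA_w\|\|y\|_F .
\]
Since $\delta_1\ge p^{-1/4}$, the whole Frobenius ball of radius $1/p$ around $z$ is admissible. Let $t'=t+p^{-4}\le1$. By \eqref{philip}, the map $y\mapsto-t'\cN_u^{-1}(F_0+\pi_u\varphi(y))$ is a $\frac12$-contraction on this ball. It moves the center by at most $Cp^{-4}\eta^{-1}\sqrt{pr}\le1/(2p)$. So it has a fixed point in the ball, and $\omega\in\cG_{t'}$.

\emph{(c) Induction.} At $t=0$ the solution is $z=0$. By the last estimate in (a), with $f=0$, it is admissible outside probability $p^{-30}$. So $\cG_0$ has probability at least $1-6p^{-30}$. Now alternate (a) and (b) for $t=0,p^{-4},\dots,1$. The total failure probability never exceeds $(3p^4+9)p^{-30}\le p^{-20}$, so the hypothesis of (a) holds at every step. The last use of (a), at $t=1$, proves the lemma.
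\end{proof}

The range of $\lambda$ in Theorem \ref{main} involves the unknown $\sigma$. We select $\lambda$ by comparing it with the residual, in the manner of the scaled Lasso \cite{SZ}. Put
\[
\hat\sigma^2(\lambda)=\frac1n\sum_i\big(y_i-\langle X_i,\hat B(\lambda)\rangle\big)^2,\qquad\tau=\delta_0^{-1}\sqrt{\frac{p\log p}n},
\]
and define
\[
\hat\lambda=\min\big\{\lambda=2^j:\ j\in\mathbb Z,\ \lambda\ge4\tau\hat\sigma(\lambda)\big\}.
\]
The number $\tau$ depends only on the design.

\begin{Theorem}\label{tune}
Assume (C1)--(C3) with $\delta=\delta_0$, and suppose that
\[
d_r\ge16c_0^{-2}\eta^{-8}(\log p)^{9/2}\,\sigma\sqrt{p/n}.
\]
With probability at least $1-p^{-19}$, the value $\hat\lambda$ exists, $\operatorname{rank}\hat B(\hat\lambda)=r$, and $\|W_1(\hat B(\hat\lambda)-B^*)W_2\|_2\le32\tau\sigma$.
\end{Theorem}

\begin{proof}
The hypothesis says that $16\tau\sigma\le\delta_0d_r$. So Theorem \ref{main}(ii) applies at the four grid points in $[\tau\sigma,16\tau\sigma)$. Since $n\ge\Delta p/2$, the prediction error at these points is at most
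\[
8r\lambda^2\le C\delta_0^{-2}\ell\sigma^2r/\Delta\le C\delta_0^2\ell\sigma^2\le\sigma^2/16 .
\]
Also $\|\varepsilon\|/\sqrt n\in(3/4,5/4)$ outside probability $2e^{-cn}$. Hence $\sigma/2<\hat\sigma(\lambda)<2\sigma$ at all four points. The smallest of them fails the test $\lambda\ge4\tau\hat\sigma(\lambda)$, and the largest passes it.

By duality, the residual vector divided by $\lambda\sqrt n$ minimizes $\frac\lambda2\|\zeta\|^2-n^{-1/2}\sum_iy_i\zeta_i$ over the fixed set $\{\zeta:\|\sum_i\zeta_iY_i\|_2\le1\}$. Its norm $\hat\sigma(\lambda)/\lambda$ is therefore nonincreasing in $\lambda$. So all smaller grid points fail the test as well. Thus $\hat\lambda$ is one of the four points, and Theorem \ref{main}(ii) gives the result.
\end{proof}

\begin{Remark}
For fixed $\eta$, only the logarithm in the condition on $d_r$ can be improved in general. When $S$ is the identity, the data amount to $W_1B^*W_2$ plus Gaussian noise of variance $\sigma^2/n$ in each entry. No test can then consistently detect a random rank-one signal of size $c\sigma\sqrt{p/n}$ \cite{MRZ}.
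\end{Remark}

\section{Examples}

This section evaluates the conditions for specific designs. All calculations are analytic.

\subsection{Gaussian Designs}\label{gauss}

Let the vectors $\operatorname{vec}(X_i)$ be independent $N(0,\Sigma)$, with $\kappa^{-1}I\preceq\Sigma\preceq I$. No Kronecker structure is assumed, and constants may now depend on $\kappa$. Proposition \ref{exist}, applied to any finite design with second moment $\Sigma$, gives population weights $W_1^\circ,W_2^\circ$.

\begin{Corollary}
Let $W_1^\circ B^*W_2^\circ=UDV^\top$, with $U,V,D$ as in (C2). Assume (C3), and let $(U,V,\varepsilon)$ be independent of the design. Suppose that
\[
\min\{p,\ n/p\}\ge Cr\log^8p,\qquad d_r\ge C(\log p)^{9/2}\sigma\sqrt{p/n}.
\]
With probability at least $1-p^{-18}$, the sample has standardizing weights, and with these weights $\operatorname{rank}\hat B(\hat\lambda)=r$.
\end{Corollary}

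\begin{proof}
Put $\theta=\sqrt{p/n}$. We use the usual norm bound for Gaussian matrices, and the net argument of \cite[Theorem 2.3]{CP11}. Outside probability $2e^{-p}$, they give $\|\hat\Sigma\|\le C(1+p^2/n)$ and $|\langle B,(\hat\Sigma-\Sigma)B\rangle|\le C\theta\|B\|_F^2$ for all $B$ of rank at most two. After a constant rescaling, Proposition \ref{exist} gives weights $W_j$ with $\eta\ge c$ and $\Delta\ge c\min\{p,n/p\}$. So (C1) holds with $\delta=\delta_0$.

To check (C2), put $X_i^\circ=(W_1^\circ)^{-1}X_i(W_2^\circ)^{-1}$ and $M_j=W_j^\circ W_j^{-2}W_j^\circ$. The $M_j$ have bounded condition numbers. The map $\Phi_1(M)=(np_2)^{-1}\sum_iX_i^\circ MX_i^{\circ\top}$ satisfies
\[
\Phi_1(M_2)=M_1^{-1},\qquad\|\Phi_1(I)-I\|_2\le C\theta,\qquad\Phi_1(M)\succeq c\,p_2^{-1}\tr(M)I\ \text{ for }M\succeq0 .
\]
Let $b_-$ and $b_+$ be the extreme eigenvalues of $M_2$. Apply the last bound to $M_2-b_-I$ and to $b_+I-M_2$. It follows that the eigenvalues of $M_1^{-1}$ are at least $(1-C\theta)b_-$, and lie in an interval of length $(1-c)(b_+-b_-)+C\theta b_+$. Thus
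\[
\cond(M_1)-1\le(1-c)(\cond(M_2)-1)+C\theta .
\]
The same holds with the indices exchanged, so $\cond(M_j)\le1+C\theta$.

Replacing $(W_1,W_2)$ by $(aW_1,W_2/a)$ does not change \eqref{model}, so we may assume $\|M_j-I\|_2\le C\theta$. Then $W_j(W_j^\circ)^{-1}=P_jO_j$, where $O_j$ is orthogonal and $\|P_j-I\|_2\le C\theta\le\delta_0$. Given the design, $O_1U$ and $O_2V$ are independent and uniform. Hence (C2) holds, and Theorem \ref{tune} applies.
\end{proof}

The weights are needed even for simple covariances. Let $p_1=p_2$, $r=1$ and $\Sigma=\Sigma_0\otimes\Sigma_0$, where $(\Sigma_0)_{jk}=a^{|j-k|}$ and $0<a<1$. Let $b_1,b_2$ be the singular vectors of $B^*$. For the unweighted penalty, the formula in \cite{Bach} for factored covariances gives
\[
\|\Lambda\|_2=\prod_{j=1}^2\Big(\frac{\|\Sigma_0b_j\|^2}{(b_j^\top\Sigma_0b_j)^2}-1\Big)^{1/2}.
\]
Under the model of the corollary, $b_j$ is proportional to $\Sigma_0^{-1/2}$ times a standard Gaussian vector. Also $p_1^{-1}\tr\Sigma_0=1$ and $p_1^{-1}\tr\Sigma_0^{-1}\to(1+a^2)/(1-a^2)$. Hence $\|\Lambda\|_2\to2a^2/(1-a^2)$ in probability as $p\to\infty$. For $a>1/\sqrt3$, the unweighted penalty thus violates the necessary condition of \cite{Bach} for most coefficients.

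\subsection{Deterministic Designs}\label{det}

Suppose that noisy entries of $B^*$ are observed on the edges of a biregular bipartite graph. Then $W_j=p_j^{-1/2}I$ are standardizing weights. Direct computation shows that $\Delta=n/p_{\max}$ is the smaller degree, that $\mu_2=1/\Delta$, and that $\mu_1$ is the ratio of the second to the first singular value of the biadjacency matrix. So Theorem \ref{tune} gives the exact rank on every such graph with degree at least $Cr\log^8p$, provided that this ratio stays below a fixed number less than one. Here $C$ depends on that number.

Finally, the irrepresentable condition can fail at particular coefficients. Let $S$ multiply the entries in the upper left $3\times3$ corner by
\[
\begin{pmatrix}1/2&1&3/2\\1&3/2&1/2\\3/2&1/2&1\end{pmatrix},
\]
and all other entries by one. In addition, let it add $\frac34B_{22}$ to entry $(1,1)$ and $\frac34B_{11}$ to entry $(2,2)$. This map is positive definite with bounded condition number. Any design with this $S$ satisfies \eqref{std}, with $\eta\ge c$ and $\Delta\ge cp$. For $B^*=e_1e_1^\top$ we get $\xi=2e_1e_1^\top$ and $\Lambda=\frac32e_2e_2^\top$. Thus $\|\Lambda\|_2=3/2$, and Theorem \ref{main} cannot hold for every pair $(U,V)$.

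\section{Conclusion}

For a standardized design of large degree, the irrepresentability constant of a typical low-rank coefficient is a maximal correlation, and so it cannot be much larger than one. Any constant gap makes the condition hold. A single convex program, with weights that do not use the response, then finds the exact rank in high dimension, and its tuning parameter can be selected from the residuals.

The result has limits. Typical coefficients are defined relative to the standardized coordinates, the noise is Gaussian, and the aspect ratio is bounded. We have not optimized the powers of $\log p$ and $\eta$, or computed the constant $c_0$ that enters the tuning rule.

\end{document}
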